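# Exact minimax risk over thin sets for squared error

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $y\sim N_n(\theta,I)$, where $\theta$ lies in a star-shaped set $\Theta$, and let the loss be squared error. Write $V$ for the largest variance of a prior on $\Theta$ that is sub-Gaussian with variance factor 1. The minimax risk always lies between $V/4$ and $6V$. We show that it equals $V(1+o(1))$ when $V\to\infty$ and $\Theta$ is *thin*, meaning that its pieces of radius $\sqrt V$ have Gaussian width $o(V)$ in every projection of rank at most $V$. No symmetry, convexity or product structure is needed. For such sets we obtain a form of Le Cam's entropy equation with the exact constant. The proof rests on a result for arbitrary priors on a bounded set: mutual information in Gaussian noise is given to first order by a rate–distortion formula, uniformly over priors, if and only if the set is thin at its own scale. As an application we evaluate the minimax risk for a planted combinatorial structure of unknown amplitude, whenever that risk is of larger order than the size of the structure.

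*Mathematics Subject Classification:* 62C20, 62C10, 94A34

## 1 Introduction

Let $y=\theta+z$ be observed, where $z\sim N_n(0,I)$ and $\theta$ belongs to a known set $\Theta\subset\mathbb R^n$. Other noise levels reduce to this one by scaling. We study

$$R^*=\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta|\hat\theta-\theta|^2,\tag{1}$$

where $|\cdot|$ is the Euclidean norm. Le Cam (1973), Birgé (1983) and Yang and Barron (1999) showed that the order of such risks is found by balancing metric entropy against squared distance. Neykov (2022) carried this out for every convex $\Theta$, and Prasadan and Neykov (2024) for every star-shaped $\Theta$. These results leave a constant factor undetermined.

Exact constants have come from sets with special structure. Pinsker (1980) found them for ellipsoids. For the $l_p$-ball of radius $r$ with $0<p<2$, Donoho and Johnstone (1994a) proved that

$$R^*\sim r^p\bigl(2\log(n/r^p)\bigr)^{1-p/2},\tag{2}$$

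provided $r^p/n\to0$ and $r^{-2}\log(n/r^p)\to0$. Their proof uses the symmetry of the ball to reach a univariate Bayes problem, and they remark on how restrictive that symmetry is.

Their least favorable prior has a notable property. It consists of rare spikes, just too low to be located, so that its Bayes risk is asymptotically its whole variance. We show that *the exact minimax risk is determined in this way for a large class of sets that need have no symmetry at all.*

Throughout, $\Theta$ has at least two points and is star-shaped: $\lambda\Theta\subset\Theta$ for $0\le\lambda\le1$. All priors are finitely supported. In asymptotic statements the dimension and the set vary freely along a sequence. The letter $C$ denotes absolute constants.

### Some results for sparse classes

Let $\mathcal F$ be a family of $k$-element subsets of $\{1,\dots,n\}$. Say that a random $S\in\mathcal F$ is *$\kappa$-spread off $T$* if $S\supset T$ always, and $P(T'\subset S)\le\kappa^{-|T'|}$ for every $T'$ disjoint from $T$. Let $\Gamma(\mathcal F)$ be the largest value of $(k-|T|)\log\kappa$ for which such an $S$ exists, with $|T|<k$ and $\kappa\ge1$.

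**Theorem 1** *Let $\Theta=\{\mu1_S:\mu\ge0,\ S\in\mathcal F\}$. If $\Gamma(\mathcal F)/k\to\infty$, then $R^*\sim2\Gamma(\mathcal F)$.*

For multiples of $v\times v$ permutation matrices this gives $R^*\sim2v\log v$, which is asymptotically $2\log|\mathcal F|$. Counting does not give the answer in general. If $\mathcal F$ consists of the copies, in the complete graph on $v$ vertices, of a 4-clique with one pendant edge, then $R^*\sim\frac{28}{3}\log v$, whereas $2\log|\mathcal F|\sim10\log v$.

To state the general rule, write $m(\nu)$ for the mean of a prior $\nu$, and $\operatorname{Var}(\nu)=E_\nu|\theta-m(\nu)|^2$. Call $\nu$ *sub-Gaussian at level $s$* if

$$\log E_\nu e^{\langle u,\theta-m(\nu)\rangle}\le|u|^2/(2s)\qquad\text{for all }u\in\mathbb R^n.\tag{3}$$

Define

$$V=V(\Theta)=\sup\{\operatorname{Var}(\nu):\ \nu\text{ is a prior on }\Theta,\text{ sub-Gaussian at level }1\}.\tag{4}$$

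**Theorem 2** *Let $\Theta=A\mathcal B$, where $\mathcal B\subset\mathbb R^d$ is star-shaped and $A$ has operator norm at most 1. Suppose that $|A(\beta-\beta')|\ge a|\beta-\beta'|$ on $\mathcal B$, for a fixed $a>0$, and that $\sum_j\min(\beta_j^2,1)\le k$ on $\mathcal B$, where $k\ge1$. If $R^*/k\to\infty$, then $R^*\sim V$.*

The sum here is the ideal risk of Donoho and Johnstone (1994b). For the $l_p$-ball it is at most $r^p$, so (2) is an instance of $R^*\sim V$. The theorem applies equally to any star-shaped subset of the ball, however irregular, whose risk is of larger order than $r^p$. Checking the last hypothesis requires only the minimax rate.

### General conclusions for star-shaped sets

The property behind Theorem 2 does not refer to a basis. Let $\mathcal Q_N$ be the set of symmetric matrices with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le N$. For a nonempty bounded set $K$ put

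$$w_N(K)=\sup_{Q\in\mathcal Q_N}E\sup_{\theta\in K}\langle Qz,\theta\rangle.\tag{5}$$

For integer $N$ this is, by convexity, the largest Gaussian width of an orthogonal projection of $K$ of rank at most $N$. It is unchanged by translating $K$ or taking its convex hull. If $K$ lies in a ball of radius $\sqrt N$, then $w_N(K)\le N$. Define

$$\tau=\tau(\Theta)=V^{-1}\sup_c\,w_V\bigl(\Theta\cap B(c,\sqrt V)\bigr)\in[0,1].$$

A sequence of sets is *thin* if $V\to\infty$ and $\tau\to0$. Our main result is non-asymptotic and does not involve the dimension.

**Theorem 3** *For every star-shaped $\Theta$, $\ V/4\le R^*\le6V$. If $V\ge1$, then*

$$\left|\frac{R^*}{V}-1\right|\le C\tau^{1/22}.\tag{6}$$

*In particular, $R^*\sim V$ along every thin sequence.*

The quantity $V$ can also be read from covering numbers. Let $\mathcal N(K)$ be the infimum of the total masses of positive measures $G$ such that $\int e^{-|\theta-a|^2/2}G(da)\ge1$ for all $\theta\in K$. Thus $K$ is covered fractionally by Gaussian bumps. Put

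$$h(r)=\sup_c\log\mathcal N\bigl(\Theta\cap B(c,r)\bigr).$$

A single bump at the center shows that $h(r)\le r^2/2$.

**Theorem 4** *For every star-shaped $\Theta$,*

$$\frac{2h(r)}{r^2}\ge1-\frac{12}{\sqrt V}\quad\text{if }r^2\le V,\qquad\quad\frac{2h(r)}{r^2}\le\frac{1+\log t}{t}\quad\text{if }r^2=tV,\ t\ge1.$$

*Consequently, along a thin sequence with $r^2=tR^*$ and $t>0$ fixed, $h(r)\sim r^2/2$ if and only if $t\le1$.*

For thin sets, then, the minimax risk is asymptotically the largest $r^2$ satisfying $h(r)\sim r^2/2$. This is Le Cam's equation with its constant identified.

Theorem 3 is deduced from a statement about all priors. Let $y_s=\theta+s^{-1/2}z$ with $\theta\sim\pi$. Write $\rho_\pi(s)$ for the Bayes risk and $I_\pi(s)=I(\theta;y_s)$ for the mutual information in nats. Set

$$L_\pi(s)=\min_U\Bigl\{I(\theta;U)+\frac s2E\operatorname{Var}(\theta\mid U)\Bigr\},\tag{7}$$

where $U$ ranges over finite-valued variables jointly distributed with $\theta$. Let $D_\pi(s)=E\operatorname{Var}(\theta\mid U)$ for a minimizing $U$. This is the distortion at which the rate–distortion function of $\pi$ has slope $-s/2$.

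**Theorem 5** *Let $K$ be any nonempty subset of a ball of radius $\sqrt N$, and put $\tau_K=w_N(K)/N$. Always $I_\pi\le L_\pi$. Let $\Delta$ be the supremum of $L_\pi(s)-I_\pi(s)$ over priors on $K$ and $0<s\le1$. Then*

$$2^{-11}\tau_K^8\le\Delta/N\le3\tau_K^{1/4}.\tag{8}$$

*Moreover, for every prior on $K$ and $0<s<s'\le1$,*

$$\rho_\pi(s')\le D_\pi(s)+\frac{2\Delta}{s'-s},\qquad\rho_\pi(s)\ge D_\pi(s')-\frac{2\Delta}{s'-s}.\tag{9}$$

So when $\tau_K\to0$, the Bayes risk curve of every prior follows its distortion curve, up to $o(N)$ and a vanishing shift in $s$. By (8), the condition $\tau_K\to0$ is necessary as well as sufficient for $\Delta=o(N)$.

### Discussion and remarks

1. Thinness cannot be dropped from the last assertion of Theorem 3. For the Euclidean ball of radius $\sqrt n$, random signs give $V=n$, while the estimator $y/2$ gives $R^*\le n/2$. The converse in Theorem 5 concerns all priors together; it does not say that $R^*\sim V$ fails for every sequence that is not thin.

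2. Formula (2) has been extended to weak $l_p$-balls by Johnstone (1994), to the remaining radii by Zhang (2012), to unknown sparsity by Abramovich et al. (2006), and to sparse regression with Gaussian design by Su and Candès (2016). Those arguments depend on the coordinate structure of the set. Donoho (1993) relates estimation to compression at the level of rates, for sets with an unconditional basis. For general sets, Mourtada (2023) gives metric descriptions of coding regret up to constant factors.

3. Priors whose Bayes risk falls abruptly from the prior variance to zero are studied by Niles-Weed and Zadik (2020) and Barbier et al. (2020). For subgraphs planted in a random graph, Mossel et al. (2023) and Lee et al. (2025) describe such transitions through subgraph expectation thresholds. Theorem 5 gives the whole curve for every prior on a thin set in Gaussian noise; see also Corollary 13.

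4. Several tools are borrowed. The optimality condition in Proposition 7 is a form of the classical one in rate–distortion theory (Berger 1971). The minimization in Lemma 11 is that of Witsenhausen and Wyner (1975), and its connection with maximal correlation appears in Anantharam et al. (2013). Controlling a measure through the Gaussian width of a set of gradients is in the spirit of Eldan (2018). Here the full width need not be small; only widths of projections are. The number $\mathcal N$ is a functional covering number in the sense of Artstein-Avidan and Slomka (2021). Spread measures are due to Talagrand (2010), and the maximal-set argument in Sect. 6 is the one used for sunflowers by Alweiss et al. (2021).

5. We treat squared error only. The upper bound comes through the minimax theorem and does not supply a simple rule comparable to thresholding. The exponents in (6) and (8) have not been optimized.

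### Outline of the paper

Section 2 shows that an optimal $U$ in (7) splits the prior into sub-Gaussian components, and derives the bounds $V/4\le R^*\le6V$. Section 3 introduces a second splitting, into components with a spectral gap, and evaluates the mutual information of such components on a thin set. Section 4 proves Theorem 5, and Sect. 5 proves Theorems 3 and 4. Section 6 treats sparse classes. Two routine calculations are in the Appendix.

## 2 A rate–distortion approximation

We use three standard facts. First, the minimax risk $R^*(s)$ based on $y_s$ is the supremum of $\rho_\pi(s)$ over finitely supported priors on $\Theta$ (Le Cam 1986, Chap. 2). Second, $\rho_\pi$ is non-increasing, is at most $\operatorname{Var}(\pi)$, and satisfies the identity of Guo et al. (2005),

$$2I_\pi(s)=\int_0^s\rho_\pi(t)\,dt.\tag{10}$$

Third, Gibbs' variational principle states that

$$\log E_\nu e^f=\max_\mu\{E_\mu f-\mathrm{KL}(\mu|\nu)\}.\tag{11}$$

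Taking $f$ linear shows, as in Bobkov and Götze (1999), that (3) is equivalent to

$$\mathrm{KL}(\mu|\nu)\ge\frac s2|m(\mu)-m(\nu)|^2\qquad\text{for all }\mu.\tag{12}$$

A finite-valued $U$ amounts to a decomposition $\pi=\sum p_u\nu_u$ with $p_u>0$, in which $\nu_u$ is the law of $\theta$ given $U=u$. We call the $\nu_u$ its *components*. The pair $(\theta,U)$ is always independent of the observation noise. Entropy is denoted by $H$.

**Lemma 6** *Let $G$ be a continuous function on the priors carried by $\operatorname{supp}\pi$. Then $\sum p_uG(\nu_u)$ attains its minimum over decompositions of $\pi$. Each component $\nu$ of a minimizer satisfies $G(\nu)\le\varepsilon G(\mu)+(1-\varepsilon)G(\mu')$ whenever $\nu=\varepsilon\mu+(1-\varepsilon)\mu'$.*

*Proof.* The graph of $G$ is a compact subset of a finite-dimensional space, so its convex hull is compact. This gives attainment. If the inequality failed, splitting $\nu$ would lower the sum. ∎

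**Proposition 7** *The minimum in (7) is attained, and the components of a minimizer are sub-Gaussian at level $s$. The function $D_\pi$ is non-increasing and at most $\operatorname{Var}(\pi)$, and*

$$2I_\pi(s)\le2L_\pi(s)=\int_0^sD_\pi(t)\,dt.\tag{13}$$

*Proof.* Apply Lemma 6 with $G=\frac s2\operatorname{Var}-H$. Let $\nu$ be a component and $\mu\ll\nu$. For small $\varepsilon$ we can write $\nu=\varepsilon\mu+(1-\varepsilon)\mu'$, and the lemma gives

$$\varepsilon\,\mathrm{KL}(\mu|\nu)+(1-\varepsilon)\mathrm{KL}(\mu'|\nu)\ge\frac s2\,\varepsilon\,|m(\mu)-m(\nu)|^2.$$

Since $\mathrm{KL}(\mu'|\nu)=O(\varepsilon^2)$, letting $\varepsilon\to0$ yields (12).

The function $L_\pi$ is an infimum of affine functions with slopes in $[0,\operatorname{Var}(\pi)/2]$. It is therefore concave and Lipschitz, with supergradient $D_\pi(s)/2$ at $s$, and $L_\pi(0)=0$. This proves the assertions about $D_\pi$ and the equality in (13).

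Finally, $I(\theta;y_s)\le I(\theta;U)+I(\theta;y_s\mid U)$, and by (10) the last term is at most $\frac s2E\operatorname{Var}(\theta\mid U)$. ∎

### Consequences of scaling

Let $s\le s'$. Multiplying $y_s$ by $\sqrt{s/s'}$ gives an observation at level $s'$ of a point of $\Theta$. Likewise, a prior that is sub-Gaussian at level $t\le1$ becomes sub-Gaussian at level 1 when multiplied by $\sqrt t$. Hence

$$sR^*(s)\le s'R^*(s'),\qquad D_\pi(t)\le V/t\quad(t\le1)\tag{14}$$

for every prior $\pi$ on $\Theta$. Note also that $0<V\le n$ and $R^*\le n$.

Put $F(a,b)=\int_0^1\min(a,b/t)\,dt$, which equals $b(1+\log(a/b))$ when $b\le a$. By (10), (13) and (14), every prior on $\Theta$ with variance at most $a$ satisfies

$$2I_\pi(1)\le F(a,R^*),\qquad2L_\pi(1)\le F(a,V).\tag{15}$$

Since $x(1-\log x)\le1-(1-x)^2/2$ on $(0,1]$,

$$F(a,b)\ge(1-\delta)a\quad\text{implies}\quad b\ge(1-\sqrt{2\delta})\,a.\tag{16}$$

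**Proposition 8** $V/4\le R^*\le6V$.

*Proof.* Let $\nu$ be sub-Gaussian at level 1. Apply (12) to the posterior given $y_s$ and average:

$$\operatorname{Var}(\nu)-\rho_\nu(s)\le2I_\nu(s)\le s\operatorname{Var}(\nu).$$

Thus $R^*(1/2)\ge V/2$, and (14) gives the lower bound.

For the upper bound, any prior $\nu$ on $\Theta$ satisfies

$$\tfrac12\rho_\nu(\tfrac12)\le2I_\nu(\tfrac12)\le\int_0^{1/2}\min(\operatorname{Var}(\nu),V/t)\,dt.$$

By sufficiency, $y_1$ is equivalent to two independent observations at level $1/2$. Given a prior $\pi$, take for $\nu$ the posterior after the first of them. Its expected variance is at most $R^*(1/2)\le2R^*$. Jensen's inequality gives $\frac12\rho_\pi(1)\le F(R^*,V)$. So if $x=R^*/V\ge1$, then $x/2\le1+\log x$, which forces $x<6$. ∎

## 3 Lipschitz rules and priors with a spectral gap

In this section $y=y_1$, and $K$ lies in a ball of radius $\sqrt N$. The first lemma says that a Lipschitz gradient rule with values in a thin set has little variance.

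**Lemma 9** *Let $g:\mathbb R^n\to\operatorname{conv}K$ be smooth, and suppose that its Jacobian satisfies $\alpha\,Dg(x)\in\mathcal Q_N$ for all $x$, for some $\alpha>0$. Then $\operatorname{Var}g(\theta+z)\le2w_N(K)/\alpha$ for every fixed $\theta$.*

*Proof.* We may take $\theta=0$. Let $z'$ be an independent copy of $z$, and $z_t=tz+\sqrt{1-t^2}\,z'$. The Gaussian covariance identity, which follows from the Hermite expansion, gives

$$\operatorname{Var}g(z)=\int_0^1E\operatorname{tr}[Dg(z)Dg(z_t)]\,dt.$$

Condition on $z$ and put $Q=\alpha Dg(z)$. Integration by parts in $z'$ gives

$$\sqrt{1-t^2}\;E\bigl[\operatorname{tr}Q\,Dg(z_t)\mid z\bigr]=E\bigl[\langle Qz',g(z_t)\rangle\mid z\bigr]\le w_N(K).$$

Since $\int_0^1(1-t^2)^{-1/2}dt<2$, the lemma follows. ∎

Say that a prior $\nu$ has *gap $1/\Lambda$* if, for every real function $f$,

$$\operatorname{Var}f(\theta)\le\Lambda\,E\operatorname{Var}(f(\theta)\mid y).\tag{17}$$

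Summing over coordinates extends (17) to vector-valued $f$. For such a prior on a thin set, the elementary bound $I_\nu(1)\le\frac12\operatorname{Var}(\nu)$ is nearly an equality.

**Lemma 10** *If $\nu$ is a prior on $K$ with gap $1/\Lambda$, then for $0<\alpha\le1$,*

$$\tfrac12\operatorname{Var}(\nu)-I_\nu(1)\le\tfrac12\alpha N+\sqrt{2\Lambda Nw_N(K)/\alpha}.$$

*Proof.* Translate $K$ so that $m(\nu)=0$; then $E|\theta|^2\le N$. Let

$$\psi(x)=\log E_\nu e^{\langle x,\theta\rangle-|\theta|^2/2}.$$

This is the log density of $y$ with respect to the law of $z$. Consequently

$$\tfrac12\operatorname{Var}(\nu)-I_\nu(1)=E\psi(y),\qquad E\psi(z)\le\log Ee^{\psi(z)}=0.\tag{18}$$

The function $\psi$ is smooth and convex. Its gradient is the posterior mean, which lies in $\operatorname{conv}K$. Its Hessian $\Sigma(x)$ is the posterior covariance, whose trace is at most $N$.

The posterior mean may be very steep, so we pass to the Moreau envelope

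$$\psi_\alpha(x)=\min_{x'}\{\psi(x')+|x-x'|^2/(2\alpha)\}.$$

Taking $x'=x$, and alternatively bounding $\psi$ below by its tangent at $x$, gives

$$\psi-\tfrac\alpha2|\nabla\psi|^2\le\psi_\alpha\le\psi.\tag{19}$$

The minimizer $x'$ is the smooth solution of $x'+\alpha\nabla\psi(x')=x$. The envelope is convex, with gradient $g(x)=\nabla\psi(x')$. Thus $g$ takes values in $\operatorname{conv}K$, and

$$\alpha Dg(x)=\alpha\Sigma(x')\bigl(I+\alpha\Sigma(x')\bigr)^{-1}\in\mathcal Q_N.$$

Let $\bar g(\theta)=E[g(y)\mid\theta]$. Regard $g(y)$ as an estimator of $\bar g(\theta)$. By (17) and Lemma 9,

$$\operatorname{Var}\bar g(\theta)\le\Lambda E|\bar g(\theta)-g(y)|^2\le2\Lambda w_N(K)/\alpha.$$

Now use (18), (19), the bound $E|\nabla\psi(y)|^2\le N$, and convexity of $\psi_\alpha$:

$$E\psi(y)-\tfrac12\alpha N\le E[\psi_\alpha(\theta+z)-\psi_\alpha(z)]\le E\langle\theta,g(y)\rangle=E\langle\theta,\bar g(\theta)\rangle.$$

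As $\theta$ is centered, the last term is at most $(N\operatorname{Var}\bar g(\theta))^{1/2}$. ∎

A general prior need not have a useful gap. It acquires one if we reveal a variable $U$ that adds little information to $y$. The variable may carry much information by itself; only its increment over $y$ has to be small.

**Lemma 11** *For every prior $\pi$ and every $\Lambda>1$ there is a finite-valued $U$ whose components all have gap $1/\Lambda$, and for which*

$$I(\theta;U\mid y)\le I_\pi(1)/(\Lambda-1).$$

*Proof.* Apply Lemma 6 with $G(\nu)=H(\nu)-\Lambda H_\nu(\theta\mid y)$. Since $U$ and $y$ are conditionally independent given $\theta$, we have $I(\theta;U)=I(y;U)+I(\theta;U\mid y)$. Hence

$$\sum p_uG(\nu_u)-G(\pi)=\Lambda I(\theta;U\mid y)-I(\theta;U)=(\Lambda-1)I(\theta;U\mid y)-I(y;U).$$

This is at most 0 at a minimizer, and $I(y;U)\le I_\pi(1)$. The stated bound follows.

Let $\nu$ be a component and $E_\nu f=0$. Split $\nu$ equally into $(1\pm\varepsilon f)\nu$, and let $W$ be the sign. Then $P(W=+\mid\theta)=(1+\varepsilon f(\theta))/2$, so under $\nu$,

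$$I(\theta;W)=\tfrac12\varepsilon^2Ef^2+O(\varepsilon^4),\qquad I(y;W)=\tfrac12\varepsilon^2E\bigl(E[f\mid y]\bigr)^2+O(\varepsilon^4).$$

Lemma 6 says that $I(\theta;W)\le\Lambda\,[I(\theta;W)-I(y;W)]$. Letting $\varepsilon\to0$ gives (17). ∎

## 4 Sharpness of the rate–distortion bound

We now prove Theorem 5. The inequality $I_\pi\le L_\pi$ is in Proposition 7. If $\tau_K=0$, then $K$ is a single point and there is nothing more to prove.

*Upper bound in (8).* We have $L_\pi(s)\le N/2$, so we may suppose $0<\tau_K\le1/16$. Replacing $K$ by $\sqrt sK$ reduces the problem to $s=1$, for a set that still lies in a ball of radius $\sqrt N$ and has $w_N\le\tau_KN$.

Put $\alpha=1/\Lambda=\tau_K^{1/4}$, and take $U$ from Lemma 11. Since $\Lambda\ge2$ and $I_\pi(1)\le N/2$, we have $I(\theta;U\mid y)\le\alpha N$. Apply Lemma 10 to each component, and expand $I(\theta;U,y)$ in both orders:

$$\begin{aligned}I_\pi(1)&=I(\theta;U)+I(\theta;y\mid U)-I(\theta;U\mid y)\\&\ge I(\theta;U)+\tfrac12E\operatorname{Var}(\theta\mid U)-\bigl(\tfrac12+\sqrt2+1\bigr)\alpha N\\&\ge L_\pi(1)-3\alpha N.\end{aligned}$$

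*Lower bound in (8).* Center the ball at 0 and let $0<t<\tau_K$. Let $\zeta$ be a standard Gaussian vector independent of the observation noise. There are $Q\in\mathcal Q_N$ and a finite-valued function $\theta=\theta(\zeta)\in K$ with $E\langle Q\zeta,\theta\rangle\ge tN$. Let $\pi$ be the law of $\theta$.

Put $s=t^2/4$. Given $\theta$, draw a minimizer $U$ of (7), conditionally independently of $\zeta$. Write $m_U$ and $\Sigma_U$ for the conditional mean and covariance of $\theta$. The standard Gaussian law satisfies (12) at level 1, so

$$E\bigl|E[\zeta\mid U]\bigr|^2\le2I(\zeta;U)\le2I(\theta;U)\le2L_\pi(s)\le sN.$$

Therefore $E\langle Q\zeta,m_U\rangle\le\sqrt s\,N=tN/2$, and

$$tN/2\le E\langle Q^{1/2}\zeta,\,Q^{1/2}(\theta-m_U)\rangle\le(N\,E\operatorname{tr}Q\Sigma_U)^{1/2}.$$

Thus $E\operatorname{tr}Q\Sigma_U\ge sN$. As $\operatorname{tr}Q^2\le N$, the Cauchy–Schwarz inequality gives $E\operatorname{tr}\Sigma_U^2\ge s^2N$.

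By Proposition 7, $s\Sigma_U\preceq I$. Gaussian laws maximize entropy for a given covariance, and $\log(1+x)\le x-x^2/4$ on $[0,1]$. Hence

$$I_\pi(s)\le I(\theta;U)+\tfrac12E\log\det(I+s\Sigma_U)\le L_\pi(s)-\tfrac18s^2E\operatorname{tr}\Sigma_U^2.$$

So $\Delta\ge s^4N/8=2^{-11}t^8N$. Let $t\uparrow\tau_K$.

*Proof of (9).* By (10) and (13), the integrals of $\rho_\pi$ and $D_\pi$ over $[s,s']$ differ by at most $2\Delta$. Both functions are non-increasing. ∎

## 5 Minimax risk over star-shaped sets

Theorem 5 concerns priors in a ball, so we need to localize. For the lower bound we use one spherical shell of a nearly extremal prior in (4).

For any prior put $b(\pi)=\sup_aE_\pi e^{-|\theta-a|^2/2}$. By (11), each component of a decomposition of $\pi$ satisfies

$$\mathrm{KL}(\nu_u|\pi)+\tfrac12\operatorname{Var}(\nu_u)\ge-\log E_\pi e^{-|\theta-m(\nu_u)|^2/2}.$$

Averaging over $u$ gives

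$$L_\pi(1)\ge-\log b(\pi).\tag{20}$$

**Lemma 12** *For some $c$ there is a prior $\pi$ on $\Theta\cap B(c,\sqrt V)$ with $-\log b(\pi)\ge V/2-6\sqrt V$.*

*Proof.* The assertion is trivial if $V\le144$. Otherwise choose $\nu$, sub-Gaussian at level 1, with mean $m$ and variance greater than $V-1$. Let $j_0=\lfloor\sqrt V\rfloor-1$. Some shell $\{j\le|\theta-m|<j+1\}$ with integer $j\ge j_0$ has $\nu$-measure at least $j^{-4}$, since otherwise

$$\operatorname{Var}(\nu)\le j_0^2+\sum_{j\ge j_0}(j+1)^2j^{-4}\le(\sqrt V-1)^2+7<V-1.$$

Let $\nu'$ be $\nu$ conditioned on that shell. On the shell,

$$-\tfrac12|\theta-a|^2\le-\tfrac12j^2+\langle a-m,\theta-m\rangle-\tfrac12|a-m|^2,$$

so (3) gives $b(\nu')\le j^4e^{-j^2/2}$.

Let $\pi$ be the image of $\nu'$ under multiplication by $\lambda=\min(1,\sqrt V/(j+1))$. It is carried by $\Theta\cap B(\lambda m,\sqrt V)$, and Jensen's inequality gives

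$$b(\pi)\le b(\nu')^{\lambda^2}.\tag{21}$$

Since $\sqrt V-2\le\lambda j\le\sqrt V$, we have $\lambda^2(j^2/2-4\log j)\ge V/2-2\sqrt V-4\sqrt V$. ∎

*Proof of Theorem 3.* By Proposition 8, only (6) remains.

*Lower bound.* Some prior on $\Theta$ has variance above $V/2$, so $\Theta$ contains two points more than $\sqrt V$ apart. After scaling, it contains two points exactly $\sqrt V$ apart. Since $V\ge1$, the projection onto the direction joining them belongs to $\mathcal Q_V$, and it shows that $\tau\ge\frac13V^{-1/2}$.

Apply Theorem 5 with $N=V$ to the prior of Lemma 12. With (15) and (20) this gives

$$F(V,R^*)\ge2I_\pi(1)\ge V\bigl(1-12V^{-1/2}-6\tau^{1/4}\bigr)\ge V(1-42\tau^{1/4}).$$

By (16), $R^*\ge V(1-10\tau^{1/8})$.

*Upper bound.* Put $\varepsilon=\tau^{1/22}$ and $M=\varepsilon^{-3}$. By Proposition 8 we may suppose $\varepsilon\le1/2$.

First let $K=\Theta\cap B(c,\sqrt{MV})$. Then $M^{-1/2}K\subset\Theta\cap B(M^{-1/2}c,\sqrt V)$ and $M^{-1}\mathcal Q_{MV}\subset\mathcal Q_V$. Hence $w_{MV}(K)\le M^{3/2}\tau V$. Theorem 5 with $N=MV$ gives

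$$\Delta\le3M^{9/8}\tau^{1/4}V\le3\varepsilon^2V.$$

By (9) and (14), every prior $\nu$ on $K$ satisfies

$$\rho_\nu(1)\le\frac V{1-\varepsilon}+6\varepsilon V\le(1+8\varepsilon)V.\tag{22}$$

Next we locate such a ball, using a small part of the data. An observation at level $1+\varepsilon$ is equivalent to four independent observations, three at level $\varepsilon/3$ and one at level 1. Since $R^*(\varepsilon/3)\le18V/\varepsilon$, the first three yield independent estimates whose errors $e_1,e_2,e_3$ satisfy $E_\theta e_i^2\le20V/\varepsilon$ on $\Theta$.

Let $\hat c$ be a member of the closest pair among these estimates. That pair includes one of the two best estimates, and its members are at most twice the median error apart. So $|\hat c-\theta|$ is at most three times the median error, and

$$E_\theta|\hat c-\theta|^4\le81\sum_{i<j}E_\theta e_i^2e_j^2\le CV^2/\varepsilon^2.\tag{23}$$

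Now fix any prior $\pi$ on $\Theta$. Let $\nu$ be the posterior given the first three observations, conditioned on the ball $B(\hat c,\sqrt{MV})$. Apply the Bayes rule for $\nu$ to the fourth observation; if the ball has posterior mass zero, use $\hat c$. The resulting estimate lies in the ball.

By (22), values of $\theta$ inside the ball contribute at most $(1+8\varepsilon)V$ to the Bayes risk. Outside the ball the error is at most $2|\hat c-\theta|$. By (23), those values contribute at most

$$4E|\hat c-\theta|^4/(MV)\le C\varepsilon V.$$

Taking the supremum over $\pi$ gives $R^*(1+\varepsilon)\le(1+C\varepsilon)V$. Finally, $R^*\le(1+\varepsilon)R^*(1+\varepsilon)$ by (14). ∎

*Proof of Theorem 4.* Let $K=\Theta\cap B(c,r)$ be nonempty. In the definitions of $\mathcal N(K)$ and $b(\pi)$, the centers $a$ may be projected onto the compact set $\overline{\operatorname{conv}}K$. The minimax theorem for a continuous kernel on compact sets then gives

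$$\log\mathcal N(K)=\sup\{-\log b(\pi):\ \pi\text{ is a prior on }K\}.$$

If $r^2\le V$, multiply the prior of Lemma 12 by $r/\sqrt V$ and argue as for (21). This proves the first inequality. By (20) and (15), $2h(r)\le F(r^2,V)$, which is the second. The final assertion follows from Theorem 3 and the monotonicity of $h$. ∎

## 6 Sparse classes

*Proof of Theorem 2.* By Proposition 8, $V/k\to\infty$. By Theorem 3 it is enough to show that, for $k\le V$,

$$\tau\le11\,a^{-1}\bigl((k/V)\log(eV/k)\bigr)^{1/2}.\tag{24}$$

Let $A\beta$ and $A\beta'$ lie in $\Theta\cap B(c,\sqrt V)$, with $\beta'$ held fixed. Then $x=\beta-\beta'$ satisfies $|x|\le2\sqrt V/a$ and $\sum\min(x_j^2,1)\le4k$. So at most $4k$ entries of $x$ exceed 1 in modulus, and the other entries have Euclidean norm at most $2\sqrt k$.

For $Q\in\mathcal Q_V$ put $\xi=A^TQz$. For any $t>0$,

$$\langle Qz,Ax\rangle\le2\sqrt k\,|\xi|+\frac{2\sqrt V}a\Bigl(4kt^2+\sum_j\xi_j^21\{|\xi_j|>t\}\Bigr)^{1/2}.$$

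The $\xi_j$ are centered Gaussian variables with variances $v_j\le1$ and $\sum v_j\le V$. Hence $E|\xi|\le\sqrt V$ and $E\xi_j^21\{|\xi_j|>t\}\le2^{3/2}v_je^{-t^2/4}$. Take expectations with $t^2=4\log(eV/k)$. Since $a\le1$, this gives (24). ∎

### Planted structures

We prove Theorem 1 by showing that $V\sim2\Gamma$. Proposition 8 and Theorem 2, with $A=I$, then give $R^*\sim V$.

*Lower bound for $V$.* Let $S$ be $\kappa$-spread off $T$, with $\ell=k-|T|$ and $\ell\log\kappa=\Gamma$. Let $\pi$ be the law of $\mu1_S$, where $\mu^2=2\log\kappa$. Then $\operatorname{Var}(\pi)\le\mu^2\ell=2\Gamma$.

For a component $\nu$ of any decomposition of $\pi$, put $p_i=\nu(i\in S)$ for $i\notin T$. Then $\sum p_i=\ell$ and $\frac12\operatorname{Var}(\nu)=(\ell-|p|^2)\log\kappa$. Expanding the product and using the spread condition,

$$E_\pi\prod_{i\notin T}\bigl(1+(\kappa^{p_i}-1)1\{i\in S\}\bigr)\le\prod_{i\notin T}\Bigl(1+\frac{\kappa^{p_i}-1}\kappa\Bigr)\le e^{\ell},$$

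because $\kappa^{p_i}-1\le p_i\kappa$. So (11) gives $\mathrm{KL}(\nu|\pi)\ge|p|^2\log\kappa-\ell$. Adding $\frac12\operatorname{Var}(\nu)$ and averaging over components, we obtain $L_\pi(1)\ge\Gamma-k$. By (15) and (16),

$$V\ge2\Gamma\bigl(1-\sqrt{2k/\Gamma}\bigr).$$

In particular $V/k\to\infty$.

*Upper bound for $V$.* Let $\theta=\mu1_S$ have a law $\nu$ that is sub-Gaussian at level 1, with mean $m$. Both $\mu$ and $S$ may now be random. Fix $0<\delta<1/3$. Put $J=\lfloor\mu\rfloor$, $M_0=\emptyset$, and $M_j=\{i:m_i>\delta j\}$ for $j\ge1$. Let $U=(J,\,S\cap M_J)$, which is a function of $\theta$. We check in the Appendix that

$$H(U)\le Ck\log\bigl((2+V/k)/\delta\bigr)=o(V).\tag{25}$$

Consider a cell $\Omega=\{U=(j,T_0)\}$, of probability $e^{-\eta}$, and put $\ell=k-|T_0|$. We claim that

$$(1-3\delta)j^2\ell\le2\Gamma+2\eta/\delta.\tag{26}$$

This is clear for $j=0$. For $j\ge1$ define $\kappa$ by $\log\kappa=(1-3\delta)j^2/2$. Let $T$ be maximal among the sets disjoint from $T_0$ for which $\nu(T\subset S\mid\Omega)\ge\kappa^{-|T|}$; the empty set qualifies. Let $\Omega'=\Omega\cap\{T\subset S\}$. By maximality, $S$ is $\kappa$-spread off $T_0\cup T$ given $\Omega'$. Therefore

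$$(\ell-|T|)\log\kappa\le\Gamma.$$

The set $T$ is disjoint from $M_j$, so on $\Omega'$ we have $\theta_i-m_i\ge(1-\delta)j$ for $i\in T$. Applying (12) to $\nu(\cdot\mid\Omega')$ gives

$$\tfrac12(1-\delta)^2j^2|T|\le\eta+|T|\log\kappa.$$

Thus $j^2|T|\le2\eta/\delta$, and (26) follows.

On $\Omega$ we have $|\theta-j1_{T_0}|\le j\sqrt\ell+\sqrt k$. Also, (12) gives $\operatorname{Var}(\nu)\le2H(U)+E\operatorname{Var}(\theta\mid U)$. Averaging (26) over cells, and noting that $E\eta=H(U)$,

$$\operatorname{Var}(\nu)\le2H(U)+\frac{1+\delta}{1-3\delta}\Bigl(2\Gamma+\frac{2H(U)}\delta\Bigr)+\frac{2k}\delta.$$

Take the supremum over $\nu$ and use (25). Passing to the limit, and then letting $\delta\to0$, gives $\limsup V/(2\Gamma)\le1$. ∎

### All-or-nothing transitions

**Corollary 13** *Let $\pi$ be uniform on a set $K$ of $M\to\infty$ points of norm $\sqrt N$, where $N=2\log M$. Suppose that $w_N(K)=o(N)$, and that independent draws satisfy*

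$$P(\langle\theta,\theta'\rangle\ge tN)\le M^{-t+o(1)}\qquad\text{for each }t\in[0,1].\tag{27}$$

*Then $\rho_\pi(s)/N$ tends to 1 for fixed $s<1$, and to 0 for fixed $s>1$.*

The sufficient condition of Niles-Weed and Zadik (2020), who do not assume thinness, has the larger exponent $2t/(1+t)$ in place of $t$. The exponent $t$ is the one given by sparse binary vectors.

*Proof.* Condition (27) gives $\log E_{\pi\otimes\pi}e^{\langle\theta,\theta'\rangle/2}=o(N)$. For any $U$, let $\theta,\theta'$ instead be conditionally independent draws given $U$. By (11) and data processing,

$$\tfrac12\bigl(N-E\operatorname{Var}(\theta\mid U)\bigr)=\tfrac12E\langle\theta,\theta'\rangle\le I(\theta;\theta')+o(N)\le I(\theta;U)+o(N).$$

So $2L_\pi(1)\ge N-o(N)$, and Theorem 5 gives $\int_0^1\rho_\pi\ge N-o(N)$. The conclusion follows because $\rho_\pi$ is non-increasing, $\rho_\pi\le N$, and $\int_0^\infty\rho_\pi\le2\log M=N$. ∎

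## 7 Appendix

### 1 The entropy bound (25)

Since $|\theta|=\mu\sqrt k$, we have $\operatorname{Var}\mu\le V/k$. Hence $E|J-E\mu|\le1+\sqrt{V/k}$. Comparison with a two-sided geometric law gives $H(J)\le C\log(2+V/k)$.

Next, $m_i\ge0$ and $\sum m_i=kE\mu$. So for $j\ge1$,

$$|M_j|\le\frac{kE\mu}{\delta j}\le kx_j,\qquad x_j=\frac{1+|j-E\mu|}\delta.$$

Thus $M_j$ has at most $(ex_j)^k$ subsets of size at most $k$; this also holds for $j=0$. By Jensen's inequality, $H(U\mid J)\le k\log(eEx_J)$, and (25) follows.

### 2 The examples following Theorem 1

If $S$ is $\kappa$-spread off $T$, each of its values has probability at most $\kappa^{-(k-|T|)}$. So $(k-|T|)\log\kappa$ is at most the logarithm of the number of members of $\mathcal F$ that contain $T$.

A uniform permutation matrix has ones in $j$ given positions with probability at most $(v-j)!/v!\le(e/v)^j$. Hence $v\log(v/e)\le\Gamma\le\log v!$.

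For the 4-clique with a pendant edge, $k=7$. Any $j$ of its edges span at least $2j/3$ vertices, so a uniform copy is $\kappa$-spread off $\emptyset$ with $\kappa$ of order $v^{2/3}$. Under any law, some 4-clique appears with probability at least $v^{-4}$, so $\kappa\le v^{2/3}$ when $T=\emptyset$. A nonempty $T$ lies in only $O(v^3)$ copies. Therefore $\Gamma=\frac{14}3\log v+O(1)$.
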